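# Learning Weighted Threshold Functions up to Their Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone halfspaces in $\{0,1\}^n$ cannot be identified with polynomially many membership queries. We ask how closely, in Hamming distance, their boundary can be located. The oracle may answer "don't know" within distance $r$ of the boundary, and the hypothesis may err within distance $s$ of it.

We show that for every constant $r\ge 0$, and for arbitrary real weights, the query complexity is $\exp(\Theta(n/s^2))$ up to a polynomial factor. In particular, efficient learning is possible if and only if $s=\Omega(\sqrt{n/\log n})$. If the oracle may lie instead, then exponentially many queries are needed even for $r=1$ and $s=\lfloor n/64\rfloor$.

## 1 Introduction

A teacher is least dependable on instances that are close to the boundary of the concept being taught. Blum et al. [3] proposed two models of this situation. For instances within distance $r$ of the boundary, an *incomplete boundary query* (IBQ) may be answered "don't know," and an *unreliable boundary query* (UBQ) may be answered incorrectly. In return, the learner does not have to classify these instances correctly.

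Sloan and Turán [11] used split hypergraphs to learn threshold functions with weights 0 and 1 from polynomially many IBQs, for every constant $r$. They recall that monotone threshold functions with general weights, or *monotone halfspaces*, are not learnable from polynomially many membership queries even without noise [2].

That lower bound, however, concerns exact identification, and the boundary model excuses the learner as well as the teacher. For example, conjunctions can be learned in it without any queries [11]. This suggests a question that does not seem to have been considered. *How wide a region around the boundary must be excused before all monotone halfspaces become learnable?* To study it we give the learner a radius $s$ of its own. The model of [11] is the case $s=r$, and $r=0$ gives ordinary membership queries.

In this paper we show that for every constant $r$ *the answer is $\Theta(\sqrt{n/\log n})$*. More generally, for all $r\le s$ we give a randomized algorithm whose number of queries and running time are
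$$n^{O(r+1)}\exp\big(O((r+1)^2n/s^2)\big)$$
(Theorem 4). We also show that $\exp(\Omega(r+(r+1)^2n/s^2))$ queries are necessary when $s\le n/64$ (Theorem 10). The logarithm in the answer is significant. For the majority function, the boundary region of radius $\sqrt n$ is a constant fraction of the cube, while that of radius $\sqrt{n/\log n}$ is a vanishing fraction.

The question also separates the two models of [3]. With unreliable queries of radius 1, *exponentially many queries are needed even when $s$ is linear in $n$* (Theorem 11).

Earlier algorithms with guarantees of this kind restrict the weights or use stronger queries. Abasi, Abdi and Bshouty [1] learn halfspaces with weights in $\{0,\dots,k\}$ from $n^{O(k)}$ noise-free queries. Damaschke's threshold group testing [5] allows arbitrary answers in a gap, for zero–one weights. Arbitrary weights can be handled if queries may be points of $\mathbb R^n$ [8], even when the answers are arbitrary at small margin [10].

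Closest in spirit is the work on approximately modular functions. There the oracle returns the *numerical value* of a linear set function with error at most $\epsilon$. Chierichetti et al. [4] and Feige, Feldman and Talgam-Cohen [7] learn the function with error $O(\epsilon\sqrt n)$, and polynomially many queries cannot achieve error $o(\epsilon\sqrt{n/\log n})$ (see [7, Theorem D.1]). Our lower bounds use the same idea of hiding a small random linear perturbation. Our algorithm reaches the ratio $\sqrt{n/\log n}$ from labels alone.

The main difficulty is that a small Hamming radius does not mean a small numerical error. A single heavy variable can put almost the whole cube into the boundary region of radius 1. But if the heavy variables are turned off, then an instance that fails to get the answer 1 cannot be far above the threshold. We find all but $O(r+1)$ of the heavy variables by weighing them against a set of light ones. The rest are handled by turning off small sets of variables in all possible ways, a device taken from [11].

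The remaining weights are learned by the relaxation method [9], with counterexamples obtained by sampling. The sampling is analyzed by a change of measure, as in the study of random 0–1 polytopes [6]. We present this part first. The last section lists some open problems.

## 2 Definitions

We identify an instance $x\in\{0,1\}^n$ with the subset of $[n]=\{1,\dots,n\}$ on which it is 1. For $u\in\mathbb R^n$ we write $u(x)=\sum_{i\in x}u_i$. A *monotone halfspace* is given by real weights $u_i\ge0$ and a threshold $\theta$. An instance $x$ is *positive* if $u(x)\ge\theta$, and *negative* otherwise.

The *boundary region of radius $r$* consists of the instances within Hamming distance $r$ of an instance with the opposite classification. The query $\mathrm{IBQ}(x)$ returns the classification of $x$, except that in this region it may return $*$. An unreliable query returns the classification of $x$, except that in this region it may return either bit. Our algorithm stores the answers and never repeats a query.

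An instance is *deep* if it lies outside the boundary region of radius $s$. A hypothesis is *acceptable* if it classifies every deep instance correctly. An algorithm *learns to radius $s$* if, for every target and every permitted way of answering, it outputs an acceptable hypothesis with probability at least $2/3$. Queries are counted in the worst case. Throughout, $r$ and $s$ are known integers with $0\le r\le s\le n$, $s\ge1$ and $n\ge 2$.

### 2.1 Turning Off Variables

Let $u^{(j)}(x)=\min\{u(x\setminus R):|R|\le j\}$. This is the weight of $x$ without its $j$ heaviest variables. Ties between weights are broken arbitrarily.

Put $Q_j(x)=1$ if $\mathrm{IBQ}(x\setminus R)=1$ for all $R$ with $|R|\le j$, and $Q_j(x)=0$ otherwise. Computing $Q_j(x)$ takes at most $(n+1)^j$ queries. If $\mathrm{IBQ}(y)\ne1$, then some negative $y'$ is within distance $r$ of $y$, and $y\cap y'$ is also negative. Hence
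$$Q_j(x)=1\ \Rightarrow\ u^{(j)}(x)\ge\theta,\qquad Q_j(x)=0\ \Rightarrow\ u^{(j+r)}(x)<\theta. \tag{1}$$

Monotonicity has three more consequences that we will use. Supersets of deep positive instances are deep positive. If some positive instance has at most $s$ variables, then no negative instance is deep, so "always true" is acceptable. If some negative instance omits at most $s$ variables, then "always false" is acceptable.

## 3 Halfspaces without Heavy Variables

Let $v\in[0,\delta]^n$ be unknown. A *$\delta$-oracle for $v$* is a Boolean function $G$ such that
$$G(x)=1\ \Rightarrow\ v(x)\ge1,\qquad G(x)=0\ \Rightarrow\ v(x)<1+\delta .$$
In this section $\delta,\sigma,\gamma$ are known rational numbers with
$$1/n\le\delta,\qquad C\delta\le\sigma\le\gamma\le1,\qquad\text{where } C=30000. \tag{2}$$
We make no attempt to optimize constants. Write $\langle a\rangle$ for the point of $[1,5]$ nearest to $a$.

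**Lemma 1.** *For every $x$, one can compute with $O(n^2)$ calls to $G$ a number $V(x)$ such that $|V(x)-\langle v(x)\rangle|\le12\delta$.*

*Proof.* If $G(x)=0$, take $V(x)=1$. Otherwise list the variables of $x$, and repeat the list $\ell=\lceil1/\delta\rceil\le n$ times. Cut this sequence into intervals from left to right, closing an interval as soon as $G$ is 1 on it. As $G(x)=1$, no interval contains a variable twice.

A closed interval has weight at least 1. Every interval, including the final open one, has weight less than $1+2\delta$. Thus if $N$ intervals are closed, then $N\le\ell v(x)\le(N+1)(1+2\delta)$, and so
$$N/\ell\le v(x)\le(N/\ell+\delta)(1+2\delta).$$
Take $V(x)=\langle N/\ell\rangle$. If $N/\ell\ge5$ there is no error. Otherwise the error is at most $11\delta+2\delta^2\le12\delta$. □

The next lemma says that a large error of a hypothesis $w$ on one set causes a noticeable error on a random set of prescribed weight.

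**Lemma 2.** *Given $w\in[0,\delta]^n$ and $D$ with $\sigma/2\le D\le w([n])/2$, one can compute in polynomial time a product distribution with the following property. Let $\Delta\in[-\delta,\delta]^n$, and suppose that some set $T$ satisfies*
$$w(T)\le2D+\gamma\quad\text{and}\quad|\Delta(T)|\ge\gamma/4. \tag{3}$$
*Then a random set $z$ from the distribution satisfies*
$$|w(z)-D|\le D/4\quad\text{and}\quad|\Delta(z)|\ge50\delta \tag{4}$$
*with probability at least $\rho=10^{-4}\exp(-10^7n\delta^2/(\sigma\gamma))$.*

*Proof.* Choose $\kappa$ with $\sum_i\min(w_i/2,\kappa)=D$. Then $\kappa\ge D/n$. Put $i$ into $z$ with probability $p_i=\min(1/2,\kappa/w_i)$, where $p_i=1/2$ if $w_i=0$. Thus $w\cdot p=D$ and $1/p_i\le2+nw_i/D$.

Let $\alpha=800\delta/\gamma<1/2$, and obtain $p'$ from $p$ by adding $\alpha$ to the coordinates in $T$. As $|\Delta\cdot p'-\Delta\cdot p|\ge200\delta$, some $\pi\in\{p,p'\}$ has $|\Delta\cdot\pi|\ge100\delta$. We first estimate the probability of (4) under the product distribution with marginals $\pi$.

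Let $Z=\Delta(z)$ have mean $M$ and variance $\nu$. It is a sum of independent terms, each within $\delta$ of its mean. Since $|M|\ge\delta$,
$$\mathbf EZ^4\le8(M^4+3\nu^2+\delta^2\nu)\le24(\mathbf EZ^2)^2 .$$
The Paley–Zygmund inequality gives $\Pr_\pi[Z^2\ge\mathbf EZ^2/4]\ge(3/4)^2/24=3/128$. On this event $|Z|\ge|M|/2\ge50\delta$.

Next, $\delta\le\gamma/C$ and $\delta\le2D/C$, so
$$0\le w\cdot\pi-D\le\alpha(2D+\gamma)\le3200D/C\le D/8 .$$
The variance of $w(z)$ is at most $\delta\,(w\cdot\pi)\le2\delta D$. By Chebyshev's inequality, $w(z)$ differs from its mean by more than $D/8$ with probability at most $128\delta/D\le256/C<1/100$. Hence (4) has probability at least $1/100$ under $\pi$.

Finally, the Cauchy–Schwarz inequality gives
$$\Pr\nolimits_\pi[(4)]^2\le\Pr\nolimits_p[(4)]\prod_i\Big(1+\frac{(\pi_i-p_i)^2}{p_i(1-p_i)}\Big)\le\Pr\nolimits_p[(4)]\,\exp\Big(2\alpha^2\sum_{i\in T}\frac1{p_i}\Big).$$
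Here $\sum_{i\in T}1/p_i\le2n+n(2D+\gamma)/D\le6n\gamma/\sigma$, and $12\cdot800^2<10^7$. □

**Lemma 3.** *There is a randomized algorithm that, given a $\delta$-oracle for $v$, runs in time $n^{O(1)}\exp(O(n\delta^2/(\sigma\gamma)))$ and, with probability at least $1-2^{-n}$, does one of the following.*

1. *It reports correctly that $v([n])<1+2\sigma$.*
2. *It outputs a monotone halfspace with integer weights at most $n$ that contains every $x$ with $v(x)\ge1$ and no $x$ with $v(x)<1-\gamma$.*

*Proof.* We maintain $w\in[0,\delta]^n$, initially 0, and write $\Delta=v-w$. Say that $x$ *refutes* $w$ if $|V(x)-\langle w(x)\rangle|\ge13\delta$. In this case Lemma 1 shows that $|\Delta(x)|\ge\delta$, and we know the sign of $\Delta(x)$.

An *update* moves $w_i$ by $\delta/n$ in the direction of this sign for each $i\in x$, and truncates the result to $[0,\delta]$. This decreases $\|\Delta\|_2^2$ by at least $2\delta^2/n-\delta^2/n=\delta^2/n$. Initially $\|\Delta\|_2^2\le n\delta^2$, so there are at most $n^2$ updates. Each $w_i$ is always a multiple of $\delta/n$.

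If $x$ does not refute $w$, then $|\langle v(x)\rangle-\langle w(x)\rangle|<25\delta$. For such an $x$,
$$1+25\delta\le w(x)\le4\ \Rightarrow\ |\Delta(x)|<25\delta. \tag{5}$$

The algorithm works in rounds. Whenever a tested instance refutes $w$, it updates $w$ and begins a new round. With $W=w([n])$, a round is as follows.

- Test $[n]$. If it does not refute $w$ and $W<1+\sigma$, make the report and stop. The report is correct, since $\langle v([n])\rangle<1+\sigma+25\delta<1+2\sigma\le3$.
- Put $D=2$ if $W>4$, and $D=(W-1)/2$ otherwise. Draw $\lceil3n/\rho\rceil$ sets $z$ as in Lemma 2. For each of them, test $z$ if $W>4$, and test $[n]\setminus z$ otherwise.
- If nothing has refuted $w$, output the halfspace $w(x)\ge1-\gamma/2$.

We claim that a set $z$ satisfying (4) produces a refutation. For $W>4$ this is immediate from (5). For $W\le4$, (5) gives $|\Delta([n])|<25\delta$. So $x=[n]\setminus z$ has $|\Delta(x)|>25\delta$, while $w(x)$ lies in $[1+3D/4,\,1+5D/4]\subseteq[1+25\delta,\,4]$. By (5), $x$ refutes $w$.

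Therefore, except with probability $(n^2+1)e^{-3n}\le2^{-n}$, a halfspace is output only when no $T$ satisfies (3). We check that it is then correct.

*Case I: $W>4$.* If $w(x)<1-\gamma/2$, then $|\Delta(x)|<\gamma/4$, so $v(x)<1$. Otherwise take a minimal $T\subseteq x$ with $w(T)\ge1-\gamma/2$. Then $w(T)\le1+\delta$, so $v(x)\ge v(T)>1-\gamma$.

*Case II: $W\le4$.* Let $z=[n]\setminus x$. Then $w(x)\ge1-\gamma/2$ if and only if $w(z)\le2D+\gamma/2$. If this holds, then
$$v(x)=w(x)+\Delta([n])-\Delta(z)>1-\gamma/2-25\delta-\gamma/4>1-\gamma .$$
Otherwise take a minimal $T\subseteq z$ with $w(T)>2D+\gamma/2$. Then $w(T)\le2D+\gamma$, so
$$v(x)\le v([n]\setminus T)<1-\gamma/2+25\delta+\gamma/4<1. \qquad\square$$

## 4 Algorithm for Arbitrary Weights

**Theorem 4.** *Monotone halfspaces are learnable to radius $s$ from incomplete boundary queries of radius $r$ with*
$$n^{O(r+1)}\exp\big(O((r+1)^2n/s^2)\big)$$
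*queries and time, and with failure probability at most $2^{-n}$. There is a constant $c$ such that for $s\ge c(r+1)\log n$ the hypothesis is a monotone halfspace with integer weights at most $n$.*

The algorithm first finds a set of light variables to serve as a ruler. Next it uses the ruler to weigh small blocks of the other variables, and selects the heaviest blocks. Finally it turns off a suitable number of these blocks and applies Lemma 3. Put
$$t=r+1,\qquad b=26t,\qquad m=\lfloor s/(6b)\rfloor .$$

Let $m_0\ge1$ be an absolute constant, specified later. If $m<m_0$, then $s=O(t)$ and we can afford to query all $2^n$ instances. The hypothesis accepts those that get the answer 1. So assume $m\ge m_0$.

We begin by querying all sets of at most $b$ variables. If one of them gets the answer 1, we output "always true." Otherwise $\theta>0$, and we scale the weights so that $\theta=1$.

### 4.1 Finding a Ruler

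Start with $X=\emptyset$. As long as there is an $X'$ with
$$\mathrm{IBQ}(X')\ne1,\qquad|X'|=|X|+1,\qquad|X\setminus X'|<2t,$$
replace $X$ by $X'$. This takes $n^{O(t)}$ queries. For the final $X$, let $Y=[n]\setminus X$.

If $|Y|\le s/2$, then by (1) some negative instance omits at most $s/2+r\le s$ variables, and we output "always false." Otherwise, adding any variable of $Y$ to $X$ gives a positive instance, so if $|X|<s$ we output "always true." From now on $|X|\ge s$ and $|Y|>s/2\ge3mb$.

Let $\lambda$ be the $2t$-th smallest weight in $Y$, and let $X_0$ be $X$ without its $2t-1$ heaviest variables. These are used only in the analysis.

**Lemma 5.** *We have $1-2t\lambda\le u(X_0)<1$, and every variable of $X_0$ has weight at most $2\lambda$.*

*Proof.* The search has stopped, so $X_0$ together with the $2t$ lightest variables of $Y$ is positive. This gives the lower bound. By (1), $u(X_0)\le u^{(r)}(X)<1$. Hence $u^{(r)}(X)-u(X_0)<2t\lambda$. This difference is a sum of $t$ weights, each at least as large as every weight in $X_0$. □

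Thus, apart from $O(t)$ variables and a factor of 2, the partition $(X,Y)$ splits the variables into lighter and heavier ones.

### 4.2 Finding the Heavy Variables

A *block* is a set of $b$ variables of $Y$. To weigh a block $A$, go through $X$ in a fixed order and cut it into intervals, closing the current nonempty interval $I$ as soon as
$$Q_{3t}\big((X\setminus I)\cup A\big)=0 .$$
Let $N$ be the number of intervals, counting a final open interval, which may be empty. Put $a(A)=1/N\ge1/(n+1)$.

**Lemma 6.** *Every block $A$ satisfies $u^{(t)}(A)\ge a(A)/2$ and $20t\lambda\le u^{(4t)}(A)\le3a(A)$.*

*Proof.* Among the $22t$ lightest variables of $A$, at least $20t$ have weight at least $\lambda$. So $u^{(4t)}(A)\ge20t\lambda$.

Suppose the test on $I$ returns 1. Turning off $X\setminus X_0$ and the $t$ heaviest variables of $A$, we get from (1) that
$$u(X_0\setminus I)+u^{(t)}(A)\ge1>u(X_0),$$
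so $u(X_0\cap I)<u^{(t)}(A)$. Allowing for the last variable of an interval, each of the $N$ intervals has $u(X_0\cap I)\le u^{(t)}(A)+2\lambda$. By Lemma 5,
$$1\le N\big(u^{(t)}(A)+2\lambda\big)+2t\lambda\le2N\,u^{(t)}(A).$$

Suppose the test on $I$ returns 0. Then (1) and Lemma 5 give
$$u(X_0\setminus I)-8t\lambda+u^{(4t)}(A)\le u^{(4t)}\big((X\setminus I)\cup A\big)<1\le u(X_0)+2t\lambda .$$
Thus $u(X_0\cap I)>u^{(4t)}(A)-10t\lambda\ge u^{(4t)}(A)/2$. Summing over the closed intervals, we get $(N-1)u^{(4t)}(A)\le2$. Also $u^{(4t)}(A)<1$, because $\mathrm{IBQ}(A)\ne1$. Hence $Nu^{(4t)}(A)\le3$. □

We weigh all blocks, using $n^{O(t)}$ queries. Then we choose $A_1,\dots,A_{3m}$ greedily: $A_j$ maximizes $a(A)$ among the blocks disjoint from the earlier ones. Their union has at most $s/2$ variables. Put
$$a_j=a(A_j),\qquad P_k=a_1+\dots+a_k,\qquad S_k=a_{k+1}+\dots+a_{3m}.$$
The sequence $a_j$ is nonincreasing. If $P_{3m}\ge2$, then the union is positive by Lemma 6, and we output "always true." So assume $P_{3m}<2$.

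For $1\le k\le3m$ define
$$H=A_1\cup\dots\cup A_k,\qquad G(x)=Q_{28t}(x\setminus H),\qquad\delta=15a_k,\qquad\gamma=P_k/2. \tag{6}$$
Note that $\delta\ge1/n$ and $\gamma<1$.

**Lemma 7.** *For each $k$ there is a vector $v\in[0,\delta]^n$ with the following properties.*

1. *$G$ is a $\delta$-oracle for $v$.*
2. *If $x$ is deep positive, then $G(x)=1$. If $x$ is deep negative, then $v(x)<1-\gamma$.*
3. *If there is a deep positive instance, then $v([n])\ge1+S_k/2$.*

*Proof.* Let $\mu=a_k/(2t)$. Put $v_i=0$ for $i\in H$, and $v_i=\min(u_i,\mu)$ otherwise. Let $E=\{i\notin H:u_i>\mu\}$ be the set of heavy variables that we have missed.

Let $B$ consist of the $b$ heaviest variables of $Y\setminus(A_1\cup\dots\cup A_{k-1})$. Then $a(B)\le a_k$, so Lemma 6 gives $20t\lambda\le u^{(4t)}(B)\le3a_k$. It follows that $2\lambda\le\mu$, and that the lightest variable of $B$ has weight at most $3a_k/(22t)\le\mu$. Thus $E\subseteq(X\setminus X_0)\cup B$, and $|E|\le28t$.

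If $G(x)=1$, then (1) gives $v(x)\ge u(x\setminus(H\cup E))\ge1$. If $G(x)=0$, then $x\setminus(H\cup R)$ is negative for some $R$ with $|R|\le29t$. Hence $v(x)<1+29t\mu\le1+\delta$. This proves 1.

As $|H\cup R|\le s/2+29t\le s$, an instance with $G(x)=0$ is not deep positive. If $x$ is deep negative, then $v(x)+u(H)\le u(x\cup H)<1$, and $u(H)\ge\gamma$ by Lemma 6. This proves 2.

For 3, the set $A_1\cup\dots\cup A_{3m}\cup E$ has at most $s$ variables, so its complement is positive. The vectors $u$ and $v$ agree on this complement. It remains to show that $v(A_j)\ge a_j/2$ for $j>k$. If $|A_j\cap E|\ge t$, then $v(A_j)\ge t\mu=a_k/2\ge a_j/2$. Otherwise $v(A_j)\ge u^{(t)}(A_j)\ge a_j/2$. □

### 4.3 Choosing the Blocks to Turn Off

Increasing $k$ makes the oracle $G$ more accurate, but leaves less weight with which to get above the threshold. The next lemma balances the two effects. Let $L=60C$.

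**Lemma 8.** *At least one of the following holds.*

1. *For some $k>m$ we have $S_k\ge La_k$ and $m^2a_k^2\le18S_kP_k$.*
2. *$a_{3m}\le2P_{3m}(1+1/L)^{-m}$.*

*Proof.* Since the sequence $a_j$ is nonincreasing, $S_m\le2P_m$. Call an index $k$ with $m<k<3m$ *flat* if $S_k\ge La_k$. For a flat index,
$$\sqrt{S_{k-1}}-\sqrt{S_k}=\frac{a_k}{\sqrt{S_k+a_k}+\sqrt{S_k}}\ge\frac{a_k}{3\sqrt{S_k}} .$$
The left-hand sides add up to at most $\sqrt{S_m}\le\sqrt{2P_m}$. So if there are at least $m$ flat indices, one of them has $a_k/(3\sqrt{S_k})\le\sqrt{2P_k}/m$. This is alternative 1.

Otherwise at least $m$ of the $2m-1$ indices are not flat, and each of these has $S_{k-1}>(1+1/L)S_k$. Hence $a_{3m}=S_{3m-1}\le S_m(1+1/L)^{-m}$, which gives alternative 2. □

*Conclusion of the proof of Theorem 4.* The algorithm knows the numbers $a_j$, so it can determine which alternative holds. In both cases we choose $k$ and $\sigma$, and run the algorithm of Lemma 3 with the parameters (6). Each call to $G$ costs $n^{O(t)}$ queries. By Lemma 7, a halfspace as in Lemma 3 is acceptable. We have to verify (2), bound the exponent, and say what to do after a report that $v([n])<1+2\sigma$.

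*Case I: alternative 1 holds.* Take this $k$, and put $\sigma=S_k/4$. Then $\sigma\ge La_k/4=C\delta$. Also $\sigma\le\gamma$, because $S_k\le S_m\le2P_k$. Moreover,
$$\frac{\delta^2}{\sigma\gamma}=\frac{1800\,a_k^2}{S_kP_k}=O(1/m^2).$$
After a report, part 3 of Lemma 7 shows that there is no deep positive instance. We then output "always false."

*Case II: only alternative 2 holds.* Take $k=3m$ and $\sigma=C\delta$, and let
$$\beta=2\sigma/\gamma\le120C(1+1/L)^{-m}.$$
We choose $m_0$ so that the right-hand side is at most $1/2$ for $m\ge m_0$. Then (2) holds, and $\delta^2/(\sigma\gamma)\le\beta=O(1/m^2)$.

After a report, evaluate $G([n]\setminus z)$ for all $z$ with $|z|\le\lceil\beta n\rceil$. The number of these sets is at most $(n+1)(e/\beta)^{\beta n}\le(n+1)\exp(O(n/m^2))$. Output the conjunction of the clauses $\bigvee_{i\in z}x_i$ over those $z$ for which the value is 0.

A deep positive $x$ satisfies each clause. Otherwise $[n]\setminus z$ would contain $x$ and be deep positive, contradicting Lemma 7.

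Now let $x$ be deep negative. Let $z$ consist of the $\lceil\beta n\rceil$ variables outside $x$ with the largest values $v_i$, or of all variables outside $x$ if there are fewer. We claim that $v([n]\setminus z)<1$. This is clear if $v([n])<1$. Otherwise $v([n]\setminus x)>\gamma$, so $v(z)>\beta\gamma=2\sigma$, and the claim follows from the report. Thus $G([n]\setminus z)=0$, and $x$ violates the clause of $z$. The hypothesis is therefore acceptable.

In both cases the cost is $n^{O(t)}\exp(O(n/m^2))$, and $m=\Theta(s/t)$. Finally, alternative 2 implies $1/(n+1)\le4(1+1/L)^{-m}$, that is, $m=O(\log n)$. So for $s\ge ct\log n$, with $c$ large enough, neither Case II nor the case $m<m_0$ occurs. The output is then a constant or the halfspace of Lemma 3. □

The algorithm only uses whether an answer equals 1. So it also tolerates false negative answers in the boundary region.

## 5 Lower Bounds

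All our lower bounds use random perturbations of the majority function. In this section $1\le s\le n/64$. Let $\xi\in\{-1,1\}^n$ be uniformly random, let $0<\varepsilon\le1/8$, and put
$$M(x)=|x|-\lfloor n/2\rfloor-\tfrac12,\qquad Z(x)=\varepsilon\sum_i\xi_i(2x_i-1).$$
Let $T$ be an affine function with nonnegative weights and with $|T|\le K$ on the cube. It may be random, but it is independent of $\xi$. The target is
$$M(x)+Z(x)+T(x)\ge0 .$$
The weights of $M+Z$ lie in $[3/4,5/4]$, so the target is monotone. For every $x$, Hoeffding's inequality gives
$$\Pr[\,|Z(x)|\ge a\,]\le2\exp\big(-a^2/(2\varepsilon^2n)\big). \tag{7}$$
The next lemma applies to both kinds of query.

**Lemma 9.** *Suppose $\varepsilon n/2\ge K+5s/4+1/2$. Let $g$ be a fixed function such that, for every $x$, the answer $g(x)$ is permitted with probability at least $1-\eta$ over the target. Then learning to radius $s$ requires at least $1/(10\eta)$ queries.*

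*Proof.* Let the oracle answer $g(x)$ when this is permitted, and give the correct classification otherwise. Fix the random choices of an algorithm that makes at most $q$ queries. Run it with the answers $g$, and let $h$ be its output; take $h$ arbitrary if there is no output within $q$ queries. Neither these queries nor $h$ depend on the target. With probability at least $1-q\eta$, the actual run is the same.

Call $\xi$ *balanced* if the size of $\{i:\xi_i=1\}$ is within $n/5$ of $n/2$. This fails with probability at most $2e^{-2n/25}<0.02$. For balanced $\xi$, some $x$ of size $\lfloor n/2\rfloor$ is within distance $n/4$ of this set. It has $M(x)=-1/2$ and $Z(x)\ge\varepsilon n/2$.

Changing $s$ variables changes $M+Z$ by at most $5s/4$. So, for every $T$, the instance $x$ is deep positive for $\xi$ and deep negative for $-\xi$. Hence $h$ is acceptable for at most one of these two targets. Averaging over the random choices, we get $2/3\le1/2+0.02+q\eta$. □

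**Theorem 10.** *Let $r\le s\le n/64$. Learning monotone halfspaces to radius $s$ from incomplete boundary queries of radius $r$ requires at least*
$$\frac1{40}\max\Big\{\exp\Big(\frac{(r+1)^2n}{2048\,s^2}\Big),\ \exp\Big(\frac r{32}\Big)\Big\}$$
*queries.*

*Proof.* For the first bound take $T=0$, $K=0$ and $\varepsilon=4s/n$. Let $g(x)=*$ if $|M(x)|<r/2$, and otherwise let $g$ classify $x$ by the sign of $M(x)$.

Suppose $|Z(x)|<(r+1)/8$. If $g(x)\ne*$, then $|M(x)|\ge\max(r/2,1/2)\ge(r+1)/4$, so the answer is correct. If $g(x)=*$, then $r\ge2$ and $|M(x)+Z(x)|<3r/4$, and $x$ has at least $r$ zeros and $r$ ones. Turning on $r$ variables gives a positive instance, and turning off $r$ gives a negative one. So $*$ is permitted. By (7), Lemma 9 applies with $\eta=2\exp(-(r+1)^2n/(2048s^2))$.

For the second bound we may assume $r\ge1$. Take $\varepsilon=1/8$ and $K=n/64$, which satisfy the condition of Lemma 9. Choose $i_1,\dots,i_r\in[n]$ independently and uniformly, and put
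$$T(x)=\frac Kr\sum_{j=1}^r(2x_{i_j}-1).$$
Let $g(x)=*$ if $|M(x)|<K/2$, and otherwise classify by the sign of $M(x)$.

Suppose $|Z(x)|<K/4$ and $|T(x)-\mathbf ET(x)|<K/4$. The mean $\mathbf ET(x)=K(2|x|/n-1)$ is zero or has the sign of $M(x)$. So an answer other than $*$ is correct. If $g(x)=*$, then $|M(x)+Z(x)|<K$. Turning on all of $i_1,\dots,i_r$ then gives a positive instance, and turning them all off gives a negative one. So $*$ is permitted. By (7) and Hoeffding's inequality for $T$, we may take $\eta=2e^{-n/2048}+2e^{-r/32}\le4e^{-r/32}$. □

For constant $r$, Theorems 4 and 10 determine the query complexity as $\exp(\Theta(n/s^2))$ up to a polynomial factor. It is polynomial exactly when $s=\Omega(\sqrt{n/\log n})$. Theorem 10 also shows that in the model of [11], where $s=r$, monotone halfspaces require $2^{\Omega(n)}$ queries for every radius from 1 to $n/64$.

When the oracle may lie, one heavy variable is enough to make learning hard, even if the learner knows which variable it is.

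**Theorem 11.** *Let $s\le n/64$. Learning monotone halfspaces to radius $s$ from unreliable boundary queries of radius 1 requires at least $e^{n/128}/20$ queries.*

*Proof.* Take $\varepsilon=1/8$, $K=n/64$ and $T(x)=K(2x_1-1)$. Let $g$ classify by the sign of $M$.

Suppose $|Z(x)|<K$. If $M(x)>0$, then $x\cup\{1\}$ is positive. So $x$ is either positive or adjacent to a positive instance, and the answer 1 is permitted. If $M(x)<0$, then $x\setminus\{1\}$ is negative, and the answer 0 is permitted. By (7), Lemma 9 applies with $\eta=2e^{-n/128}$. □

## 6 Some Open Problems

When $r$ grows with $n$, the exponents in Theorems 4 and 10 still match up to a constant factor for $s\le\sqrt{(r+1)n/\log n}$. For larger $s$ we have not determined the dependence on $r$, and a gap between $2^{\Omega(r)}$ and $n^{O(r)}$ remains. Can a polynomial-time algorithm tolerate $r$ of order $\log n$ when $s=\lfloor n/64\rfloor$?

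Randomness is used only for the sampling in Lemma 2. Is there a deterministic algorithm with the same running time?

If negative weights are allowed, then Hamming balls of radius $n/4$ show that it is hard even to find a positive instance. Does Theorem 4 extend to all halfspaces if the learner is given one deep instance of each kind?

Finally, one can ask for any concept class what the least radius $s$ is to which it can be learned with polynomially many queries. Unions of two monotone halfspaces are a natural next case.
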